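# Learning with contextual information: dimension replaces the number of measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider an agent that repeatedly selects one of $N$ actions after seeing a context measurement. The environment may change arbitrarily, and performance is measured by exponentially discounted regret. For a finite measurement set $\mathcal Y$, Anderson and Hespanha (2025) proved a regret bound whose additive term is proportional to $|\mathcal Y|\log N$. We show that cardinality can be replaced by dimension. If $\mathcal Y$ is any compact set of probability vectors spanning $d$ dimensions, the same bound holds with $d\log(4N)$, against every stochastic policy that is linear on $\mathcal Y$. The proof constructs an entropy for an arbitrary convex cone, and the construction also gives the optimal rate under bandit feedback. For the smaller class of classifier-based policies, we determine the optimal coefficient of $\log N$, as $N\to\infty$, for every measurement set. Two examples illustrate the results: polynomial policies and ensembles of classifiers.

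**Keywords:** discounted regret, contextual information, adversarial learning, linear policies, optimal design

## 1. Introduction

We study how the cost of learning a feedback policy depends on the measurements that the policy uses. An agent sees a measurement, takes an action, and pays a cost. No statistical model links these quantities, so the agent is compared with the best policy in hindsight, with old costs discounted.

In applications such as malware detection, the measurement is a vector of scores produced by one or more classifiers. Such vectors range over a continuum, but they rarely fill the probability simplex. They may lie on a curve, have a product form, or stay away from certainty. This structure matters in two ways. It makes a given class of policies easier to learn. It also admits new policies, since a linear policy needs to return valid probabilities only on measurements that can occur.

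Anderson and Hespanha (2025) analyze a rule called Boltzmann learning. Its cost is at most a fixed multiple of the best policy's cost, plus an additive term proportional to a coefficient $R$. With $N$ actions, their main theorem has $R=|\mathcal Y|\log N$ for a finite measurement set $\mathcal Y$. Their extension to distributions over a set of classes $\mathcal C$ has $R=|\mathcal C|\log(N|\mathcal C|)$. Both carry an extra factor for the discount between decisions.

We keep their energies and their multiplicative factor, and change how energies are turned into action probabilities. There are three contributions.

1.) For every compact measurement set spanning $d$ dimensions, we obtain $R=d\log(4N)$ against **all** linear policies (Theorem 1). This class has $d(N-1)$ free parameters, and the general methods we know of give bounds on $R$ of order at least $d\min\{d,N\}$. Our leading term $d\log N$ is optimal in the worst case, including its constant. When only the cost of the selected action is observed, the same construction gives regret $O(\sqrt{dNK})$ over $K$ decisions, which is optimal up to a constant (Theorem 2).

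2.) For the policy classes of Anderson and Hespanha, we obtain $R=M_\beta(\mathcal Y)(H_N-1)$ (Theorem 3). Here $H_N$ is the $N$th harmonic number and $M_\beta(\mathcal Y)\le d$ is the value of an explicit convex program. This strictly improves both of their theorems for every $N\ge2$. For **every** measurement set and every multiplicative factor greater than one, it is asymptotically optimal for many actions and slow discounting (Theorem 4). A variant that does not know $\mathcal Y$ pays only for the rank of the measurements actually seen.

3.) We work out two examples. For policies that are polynomials in a classifier's score, Theorem 1 is asymptotically tight within a factor of two. For an ensemble of uncertain classifiers, Theorem 3 gives an exponential improvement, and the exponent of $M_\beta$ is a Shannon capacity.

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 treats linear policies, Section 5 treats classifier-based policies, and Section 6 contains the examples. Proofs are in the appendices.

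## 2. Related Work

Without context, bounds with a multiplicative and an additive constant are classical for Hedge (Freund and Schapire, 1997). Vovk (1998) proved that these constants are asymptotically optimal, and our lower bound extends his large-deviation approach to overlapping contexts. Discounted regret was studied by Freund and Hsu (2008) and Chernov and Zhdanov (2010), and we handle the discount in a standard way. Yang et al. (2025, 2026) adapt to an unknown discount factor. Here the discount is known, and the question is the dependence on contexts and actions.

Competing with linear policies is an instance of *online linear optimization* in dimension $d(N-1)$. Gradient descent (Zinkevich, 2003), in coordinates given by John's ellipsoid, has regret $O(\sqrt{dNK})$. Small-loss bounds can be obtained from barriers (Abernethy et al., 2008) or perturbations (Abernethy et al., 2019), and these also pay for the full dimension. Alternatively, since an extreme linear policy uses at most $d$ actions, Hedge on a net gives $R=O(d\log N+d^2\log K)$.

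Better regularizers are known for special geometries, including symmetric cones (Canyakmaz et al., 2023), quantum objects (Bansal et al., 2024), and $\ell_p$ balls (Mayo, 2026). We know of no earlier bound of order $d\log N$ for general measurement sets. Our regularizer starts from the log-volume of John's ellipsoid, a limiting case of the barrier of Lee and Sidford (2019), which builds on Vaidya (1996). Its curvature follows from the optimality conditions of Kiefer and Wolfowitz (1960) and the Ball–Barthe determinant inequality (Barthe, 1998). Writing entropies as integrals of shifted logarithms is familiar from matrix analysis. The new step is to integrate shifts of this barrier for each action separately, and to show that the total range grows only logarithmically with $N$.

The rule in Section 5 uses *follow the perturbed leader* with exponential noise (Kalai and Vempala, 2005; Hutter and Poland, 2005). The constant $H_N-1$ is known from the case of a perfect expert (Karlin and Peres, 2017). The sum of coordinatewise maxima that appears there is that of Shtarkov (1987), and we bound it using a barycentric spanner (Awerbuch and Kleinberg, 2008).

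For *adversarial bandits*, we use the cost estimates of Auer et al. (2002) and the square-root regularizer of Audibert and Bubeck (2009) and Zimmert and Seldin (2021). Neu and Olkhovskaya (2020) assume linear costs and i.i.d. contexts. In our setting the policies are linear, while costs and contexts are arbitrary.

## 3. Problem Formulation

Decisions are made at fixed times $t_1\le t_2\le\cdots$. At time $t_k$ the agent sees a measurement $y_k\in\mathcal Y$ and draws an action $a_k$ from a distribution $p_k$ on a set $\mathcal A$ of $N\ge2$ actions. It pays $J_k(a_k)$ and, except in Section 4.3, observes the whole cost vector $J_k\in[0,1]^{\mathcal A}$. The environment may choose $y_k$ and $J_k$ in reaction to $a_1,\dots,a_{k-1}$. A *rule* computes $p_k$ from $y_k$ and the earlier observations.

The set $\mathcal Y$ is a nonempty compact subset of the simplex $\Pi_{\mathcal C}$ of distributions on a finite set $\mathcal C$. We write
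$$d:=\dim\operatorname{span}\mathcal Y\le\min\{|\mathcal Y|,|\mathcal C|\}.$$
A *linear policy* is a family of vectors $z=(z_a)_{a\in\mathcal A}$ such that
$$z(y):=(\langle z_a,y\rangle)_{a\in\mathcal A}\quad\text{is a probability distribution for every }y\in\mathcal Y. \tag{1}$$
These policies form the class $P_{\rm lin}$. The *classifier-based policies* $P_{\rm cl}\subseteq P_{\rm lin}$ are those for which (1) holds on all of $\Pi_{\mathcal C}$.

A finite, unstructured measurement set is represented by the vertices of $\Pi_{\mathcal C}$. Then $d=|\mathcal Y|$, and both classes consist of all stochastic policies. In general $P_{\rm lin}$ is much larger. For instance, if $\mathcal Y=\{(0.6,0.4),(0.4,0.6)\}$, a linear policy can assign different actions to the two measurements with certainty. A classifier-based policy can change an action's probability by at most $0.2$.

Any bounded set in $\mathbb R^n$ embeds affinely in a simplex. Thus (1) also covers all policies that are affine in $n$ bounded features, with $d\le n+1$.

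## 4. Boltzmann Learning on a Cone

Fix a discount rate $\lambda\ge0$, and let
$$w_{k\ell}:=e^{-\lambda(t_k-t_\ell)},\qquad W_k:=\sum_{\ell\le k}w_{k\ell},$$
$$L_k:=\sum_{\ell\le k}w_{k\ell}\langle p_\ell,J_\ell\rangle,\qquad L_k(z):=\sum_{\ell\le k}w_{k\ell}\langle z(y_\ell),J_\ell\rangle .$$

**Definition 1 (Regret coefficient)** *Let $\beta>0$ and $\delta:=(1-e^{-\beta})/\beta$. A rule has regret coefficient $R$ for a class $P$ if, for every sequence of measurements and costs,*
$$\frac{L_k}{W_k}\le\frac1\delta\Big(\frac{L_k(z)}{W_k}+\frac{R}{\beta W_k}\Big),\qquad\forall k\ge1,\ z\in P. \tag{2}$$

Theorems 1 and 2 of Anderson and Hespanha (2025) state (2) with, respectively,
$$R=e^{\lambda(t_{k+1}-t_k)}|\mathcal Y|\log N\qquad\text{and}\qquad R=e^{\lambda(t_{k+1}-t_k)}|\mathcal C|\log(N|\mathcal C|). \tag{3}$$
We read their conditional expected cost as $\langle p_\ell,J_\ell\rangle$, the average over the agent's own randomization. Their form for costs in $[J_{\min},J_{\max}]$ follows by rescaling costs to $[0,1]$ and replacing $\beta$ by $\beta(J_{\max}-J_{\min})$.

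### 4.1. Main Result: Arbitrary Measurement Sets

We use the energy vectors
$$E_a(k):=\sum_{\ell<k}w_{k\ell}J_\ell(a)\,y_\ell,\qquad a\in\mathcal A. \tag{4}$$
In this section, identify $\operatorname{span}\mathcal Y$ with $\mathbb R^d$, and let $u\in\mathbb R^d$ be the vector with $\langle u,y\rangle=1$ on $\mathcal Y$. Only the projection of $z_a$ onto this span matters. Hence $P_{\rm lin}$ is a compact convex subset of $(\mathbb R^d)^{\mathcal A}$, on which $\sum_az_a=u$.

On the open cone $\mathcal K:=\{x:\langle x,y\rangle>0\ \forall y\in\mathcal Y\}$, define
$$\phi(x):=\frac12\max_\xi\log\det\Sigma_\xi(x),\qquad \Sigma_\xi(x):=\sum_y\xi(y)\frac{yy^\top}{\langle x,y\rangle^2}, \tag{5}$$
where $\xi$ ranges over finitely supported distributions on $\mathcal Y$. Let $\Sigma_0$ be a maximizing matrix at $x=u$. For $s>0$ and $x$ in $\mathcal D:=\{x:0\le\langle x,y\rangle\le1\ \forall y\in\mathcal Y\}$, put
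$$\phi_s(x):=\phi(x+su)-\phi(su),\qquad h(x):=\int_0^{1/2}\phi_s(x)\,ds+d\,x^\top\Sigma_0x. \tag{6}$$
The rule is
$$z^k:=\arg\min_{z\in P_{\rm lin}}\sum_a\big(\beta\langle E_a(k),z_a\rangle+h(z_a)\big),\qquad p_k:=z^k(y_k). \tag{7}$$
On the vertices of the simplex, (7) with $\sum_cx_c\log x_c$ in place of $h(x)$ is Boltzmann learning. The function $h$ plays the role of this entropy on a general cone.

**Theorem 1 (Arbitrary measurement sets)** *For every $\mathcal Y$, $\beta>0$ and $\lambda\ge0$, the rule (7) is well defined and has regret coefficient*
$$R=d\log(4N)$$
*for the class $P_{\rm lin}$. (Proof in Appendix A.)* □

### 4.2. No Regret

**Corollary 1 (No regret)** *Given $W>0$, take $\beta=\sqrt{2d\log(4N)/W}$ in (7). Whenever $W_k\ge W$,*
$$\frac{L_k-L_k(z)}{W_k}\le\sqrt{\frac{2d\log(4N)}{W}},\qquad\forall z\in P_{\rm lin}.$$
*(Proof in Appendix A.)* □

For $\lambda=0$ and horizon $K$, take $W=K$. For $\lambda>0$, consider the persistent feedback assumption of Anderson and Hespanha: $t_k-t_\ell\le\mu_\infty(k-\ell-1)+\mu_0$ for $\ell<k$, with $\mu_\infty>0$. Summing a geometric series gives $W_k\ge e^{-\lambda\mu_0}/(\lambda\mu_\infty)$ for all large $k$. The average regret is then at most $\sqrt{2e^{\lambda\mu_0}\lambda\mu_\infty d\log(4N)}$.

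### 4.3. Bandit Feedback

Suppose now that only $J_k(a_k)$ is observed. In (4) and (7), replace $J_\ell$ and $h$ by
$$\hat J_\ell(a):=\frac{J_\ell(a)\,I_{a_\ell=a}}{p_\ell(a)},\qquad \hat h(x):=\frac1\pi\int_0^\infty\frac{\phi_s(x)}{\sqrt s}\,ds. \tag{8}$$

**Theorem 2 (Bandit feedback)** *Given $W>0$, take $\beta=\sqrt{2d/W}$. The resulting rule is well defined and, whenever $W_k\ge W$,*
$$\frac1{W_k}\,\mathrm E\Big[\sum_{\ell\le k}w_{k\ell}J_\ell(a_\ell)-L_k(z)\Big]\le\sqrt{\frac{8dN}{W}},\qquad\forall z\in P_{\rm lin}.$$
*(Proof in Appendix A.)* □

This order is optimal. For $n\ge N$, Auer et al. (2002, Theorem 5.1) give a cost distribution on which every bandit rule has expected regret at least $\sqrt{Nn}/20$ over $n$ rounds. Use an independent copy, with $n=\lfloor K/d\rfloor$, for each of $d$ vertices of the simplex. For $\lambda=0$ and $K\ge dN$, this forces average regret $\Omega(\sqrt{dN/K})$.

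## 5. Optimal Regret for Classifier-Based Policies

For $P_{\rm cl}$, the right notion of size can be much smaller than $d$. We return to the coordinates of $\mathbb R^{\mathcal C}$ and define
$$f(r,\theta):=\theta(1-e^{-r/\theta})\quad(\theta>0),\qquad f(r,0):=0.$$

**Definition 2 (Effective number of measurements)**
$$M_\beta(\mathcal Y):=\beta\min\Big\{\sum_c\theta_c:\ \theta\in[0,\infty)^{\mathcal C},\ \ \sum_cf(y_c,\theta_c)\ge\delta\ \ \forall y\in\mathcal Y\Big\}. \tag{9}$$

### 5.1. Learning with One Temperature per Class

Given temperatures $\theta_k\in[0,\infty)^{\mathcal C}$, the agent draws a class $c$ with probability proportional to $f(y_{k,c},\theta_{k,c})$. It then draws independent standard exponential variables $Z_a$ and selects
$$a_k=\arg\min_a\big(E_{a,c}(k)-\theta_{k,c}Z_a\big), \tag{10}$$
where $E_{a,c}(k)$ is entry $c$ of (4). Given the temperatures, a round takes $O(N|\mathcal C|)$ operations, as in Boltzmann learning. Write $H_N:=\sum_{i=1}^N1/i$.

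**Theorem 3 (Classifier-based policies)** *Let $\beta>0$ and $\lambda\ge0$.*

*(a) If $\theta_k$ is a fixed minimizer of (9), then (10) has regret coefficient $R=M_\beta(\mathcal Y)(H_N-1)$ for $P_{\rm cl}$. Moreover,*
$$M_\beta(\mathcal Y)\le\sum_c\max_{y\in\mathcal Y}y_c\le d .$$

*(b) If $\theta_{k,c}=\beta^{-1}\max_{\ell\le k}w_{k\ell}y_{\ell,c}$, which requires no knowledge of $\mathcal Y$, then (2) holds for $P_{\rm cl}$ at each time $k$ with*
$$R=(H_N-1)\sum_c\max_{\ell\le k}w_{k\ell}y_{\ell,c}\le(H_N-1)\operatorname{rank}(y_1,\dots,y_k).$$
*(Proof in Appendix B.)* □

Since $H_N-1<\log N$, each part is strictly stronger than the corresponding bound in (3).

### 5.2. A Matching Lower Bound

**Theorem 4 (Lower bound)** *Fix $\mathcal Y$, $\beta>0$ and $\epsilon\in(0,1)$, and let $t_k=k$. There are $N_0$ and $\kappa>0$ with the following property. If $N\ge N_0$ and $0\le\lambda\le\kappa/\log N$, then every rule with a constant regret coefficient $R$ for $P_{\rm cl}$ satisfies*
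$$R\ge(1-\epsilon)M_\beta(\mathcal Y)\log N.$$
*(Proof in Appendix C.)* □

Suppose that $\mathcal Y$ contains all vertices of the simplex. Since $f(1,\cdot)$ is strictly increasing and $f(1,1/\beta)=\delta$, the constraints in (9) force $\theta_c\ge1/\beta$ for every $c$. Hence $M_\beta(\mathcal Y)=d$, and the leading term $d\log N$ in Theorem 1 cannot be reduced.

## 6. Examples

### 6.1. One Classifier: Polynomial Policies

Let a classifier report a score $s\in[0,1]$, and let $y(s)$ be the binomial distribution with $d-1$ trials and success probability $s$. The entries of $y(s)$ form the Bernstein basis. Thus $P_{\rm lin}$ consists of all policies whose action probabilities are polynomials in $s$ of degree less than $d$. Theorem 1 gives $R=d\log(4N)$ for this class.

Take $d=2n$. Hermite–Fejér interpolation (Fejér, 1916) provides nodes $s_1,\dots,s_n\in[0,1]$ and polynomials $Q_1,\dots,Q_n$ of degree less than $2n$. These polynomials are nonnegative on $[0,1]$, sum to one, and satisfy $Q_i(s_j)=I_{i=j}$. Hence $P_{\rm lin}$ realizes every assignment of actions to the $n$ nodes. In the regime of Theorem 4, every rule therefore has $R\ge(1-\epsilon)(d/2)\log N$.

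In contrast, Stirling's formula gives $\sum_c\max_sy_c(s)=O(\sqrt d)$. For the smaller class $P_{\rm cl}$, Theorem 3 gives $R=O(\sqrt d\log N)$, while the coefficient in (3) is at least $d\log(Nd)$.

### 6.2. Many Classifiers: Product Measurements

In their malware experiment, Anderson and Hespanha combine binary classifiers by forming the product of the reported Bernoulli distributions. Suppose there are $m$ classifiers, with scores ranging over $[\gamma,1-\gamma]$ for some $0<\gamma<1/2$. Call the resulting measurement set $\mathcal Y_m$. Then $|\mathcal C|=2^m$, and the coefficient in (3) is at least $2^m\log(2^mN)$.

**Corollary 2 (Ensembles)** *For fixed $\beta$ and $\gamma$, as $m\to\infty$,*
$$M_\beta(\mathcal Y_m)=2^{\chi m+o(m)},\qquad \chi:=1+\gamma\log_2\gamma+(1-\gamma)\log_2(1-\gamma).$$
*(Proof in Appendix C.)* □

The exponent $\chi$ is the capacity of the binary symmetric channel, which arises for similar reasons in channel resolvability (Han and Verdú, 1993). For $\gamma=0.11$, the factor $2^m$ drops to about $2^{m/2}$.

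## 7. Conclusion

Competing with all linear policies on a measurement set spanning $d$ dimensions costs essentially no more than learning with $d$ unrelated measurements. For classifier-based policies, the program (9) gives the optimal leading coefficient for each measurement set.

Some limitations remain. The rule (7) needs to know $\mathcal Y$ and solves a convex program in each round, whose running time we have not analyzed. Theorem 1 is optimal in the worst case over $\mathcal Y$, but we do not claim this for each $\mathcal Y$, and we do not know whether its factor $4$ can be removed. The lower bound in Theorem 4 is asymptotic in $N$.

## Appendix A. Proofs for Section 4

**Lemma 1 (Barrier)** *The function $\phi$ is finite and continuous on $\mathcal K$, and has the following properties.*

*(a) $\phi(tx)=\phi(x)-d\log t$ for $t>0$.*

*(b) If $\langle x',y\rangle\ge\langle x,y\rangle$ on $\mathcal Y$, then $\phi(x')\le\phi(x)$.*

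*(c) If $\Sigma$ is a maximizing matrix at $x$, then $\langle v,y\rangle^2/\langle x,y\rangle^2\le d\,v^\top\Sigma v$ for all $v\in\mathbb R^d$ and $y\in\mathcal Y$.*

*(d) For every $y\in\mathcal Y$, the function $x\mapsto\phi(x)+\log\langle x,y\rangle$ is convex.*

*Proof.* For fixed $x$, the matrices $\Sigma_\xi(x)$ form the convex hull of a compact set, and one of them is nonsingular. So the maximum in (5) is attained and finite. Parts (a) and (b) follow from (5). If $x'$ is close to $x$, then $\langle x',y\rangle/\langle x,y\rangle\in[e^{-\epsilon},e^\epsilon]$ on $\mathcal Y$. By (a) and (b), $|\phi(x')-\phi(x)|\le d\epsilon$, which proves continuity.

Fix $x$ and write a maximizing matrix as $\Sigma=\sum_i\xi_ib_ib_i^\top$, where $\xi_i>0$ and $b_i=y^i/\langle x,y^i\rangle$. For $y\in\mathcal Y$, let $b=y/\langle x,y\rangle$. The derivative of $\log\det((1-\epsilon)\Sigma+\epsilon bb^\top)$ at $\epsilon=0$ is nonpositive, so $b^\top\Sigma^{-1}b\le d$. The Cauchy–Schwarz inequality now gives (c). Since $\sum_i\xi_ib_i^\top\Sigma^{-1}b_i=d$, we also have $b_i^\top\Sigma^{-1}b_i=d$ for every $i$.

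By the Cauchy–Binet formula, $\det\sum_ie^{r_i}\xi_ib_ib_i^\top$ is a nonnegative combination of exponentials of linear functions of $r$. Its logarithm is therefore convex in $r$. The partial derivatives of this logarithm at $r=0$ are $\xi_ib_i^\top\Sigma^{-1}b_i=d\xi_i$. Fix $v$, take $|\tau|$ small, and use the same $\xi$ at $x+\tau v$. This corresponds to $r_i=-2\log(1+\tau\langle v,b_i\rangle)$, so
$$\phi(x+\tau v)\ge\phi(x)-d\sum_i\xi_i\log(1+\tau\langle v,b_i\rangle).$$
Adding the same inequality for $-\tau$ and using (c),
$$\phi(x+\tau v)+\phi(x-\tau v)-2\phi(x)\ge-d\sum_i\xi_i\log\big(1-\tau^2\langle v,b_i\rangle^2\big)\ge\tau^2d\,v^\top\Sigma v\ge\tau^2\langle v,b\rangle^2 .$$
The corresponding second difference of $\log\langle\cdot,y\rangle$ is $\log(1-\tau^2\langle v,b\rangle^2)$. Thus $\psi:=\phi+\log\langle\cdot,y\rangle$ satisfies
$$\liminf_{\tau\to0}\frac{\psi(x+\tau v)+\psi(x-\tau v)-2\psi(x)}{\tau^2}\ge0$$
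for every $x$ and $v$.

This implies convexity. Indeed, restrict $\psi$ to a segment parametrized by $t\in[0,1]$, add $\epsilon t^2$, and subtract the chord. The result is continuous, vanishes at both ends, and has no interior maximum. It is therefore nonpositive. Letting $\epsilon\to0$ proves (d). ∎

**Lemma 2 (Entropies)** *The functions $h$ and $\hat h$ are continuous on $\mathcal D$. For every $y\in\mathcal Y$, the functions*
$$h(x)-\langle x,y\rangle\log\langle x,y\rangle\qquad\text{and}\qquad\hat h(x)+2\sqrt{\langle x,y\rangle}$$
*are convex on $\mathcal D$. For every $z\in P_{\rm lin}$,*
$$0\le\sum_ah(z_a)-Nh(u/N)\le d\log(4N),\qquad 0\le\sum_a\hat h(z_a)-N\hat h(u/N)\le2d\sqrt N. \tag{11}$$

*Proof.* By Lemma 1(a,b), for $x\in\mathcal D$,
$$-d\log(1+1/s)\le\phi_s(x)\le0,\qquad \phi_s(u/N)=-d\log\Big(1+\frac1{Ns}\Big). \tag{12}$$
Continuity follows by dominated convergence.

With $r=\langle x,y\rangle$, write
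$$h(x)-r\log r=\int_0^{1/2}\Big[\phi_s(x)+\log\Big(1+\frac rs\Big)\Big]ds+\big[d\,x^\top\Sigma_0x-r^2\big]+\Big[r^2-r\log r-\int_0^{1/2}\log\Big(1+\frac rs\Big)ds\Big].$$
The first term is convex by Lemma 1(d). The second is a nonnegative quadratic form, by Lemma 1(c) at $u$. The third is continuous for $r\ge0$, and its second derivative for $r>0$ is $2-1/(r+1/2)\ge0$. So the sum is convex.

For $\hat h$, use the identity
$$\int_0^\infty s^{-1/2}\log(1+r/s)\,ds=2\pi\sqrt r. \tag{13}$$
It shows that $\hat h(x)+2\sqrt r$ is an integral, with positive weights, of the convex functions $\phi_s(x)+\log(1+r/s)$.

In particular $h$ and $\hat h$ are convex. Since $\sum_az_a=u$, Jensen's inequality gives both lower bounds in (11). The upper bound for $\hat h$ follows from $\hat h\le0$ and $N\hat h(u/N)=-2d\sqrt N$, both consequences of (12) and (13).

For $h$, write $\Sigma_0=\sum_y\xi(y)yy^\top$. Then $u^\top\Sigma_0u=1$ and
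$$\sum_az_a^\top\Sigma_0z_a=\sum_y\xi(y)\sum_a\langle z_a,y\rangle^2\le1.$$
Together with (12), this gives
$$\frac1d\Big(\sum_ah(z_a)-Nh(u/N)\Big)\le1-\frac1N+\int_0^{N/2}\log\Big(1+\frac1t\Big)dt=1-\frac1N+\log\frac N2+\Big(1+\frac N2\Big)\log\Big(1+\frac2N\Big).$$
The trapezoid bound $\log(1+v)\le\frac v2\big(1+\frac1{1+v}\big)$, with $v=2/N$, shows that the last term is at most $1+1/N$. The total is at most $2+\log(N/2)<\log(4N)$. ∎

The next lemma is the usual analysis of a regularized leader, stated without assuming that the regularizer is smooth. Let $g$ be either $r\log r$ or $-2\sqrt r$. For $p>0$ and $q,G\ge0$, define
$$D_g(q,p):=g(q)-g(p)-g'(p)(q-p),\qquad \Lambda(p,G):=\min_{q\ge0}\big\{qG+D_g(q,p)/\beta\big\}.$$

**Lemma 3 (Discounted leader)** *Let $\Psi:P_{\rm lin}\to[0,R]$ be continuous. Suppose that $\Psi(z)-\sum_ag(\langle z_a,y\rangle)$ is convex for every $y\in\mathcal Y$. Form the energies (4) from arbitrary vectors $G_\ell\in[0,\infty)^{\mathcal A}$ in place of $J_\ell$. Then*
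$$U(z):=\beta\sum_a\langle E_a(k),z_a\rangle+\Psi(z)$$
*has a unique minimizer $z^k$, and all entries of $p_k:=z^k(y_k)$ are positive. For every $z\in P_{\rm lin}$,*
$$\sum_{\ell\le k}w_{k\ell}\sum_a\Lambda\big(p_\ell(a),G_\ell(a)\big)\le\sum_{\ell\le k}w_{k\ell}\langle z(y_\ell),G_\ell\rangle+\frac R\beta. \tag{14}$$

*Proof.* A minimizer $z^k$ exists by compactness. Fix $y\in\mathcal Y$ and $z\in P_{\rm lin}$. Put $p=z^k(y)$, $q=z(y)$ and $\Gamma(p)=\sum_ag(p_a)$. Apply the assumed convexity at $(1-\epsilon)z^k+\epsilon z$, where $U$ is at least $U(z^k)$. This gives
$$U(z)-U(z^k)\ge\Gamma(q)-\Gamma(p)-\frac{\Gamma(p+\epsilon(q-p))-\Gamma(p)}{\epsilon}.$$
If some $p_a$ were zero, taking $z$ uniform and $\epsilon\to0$ would send the right side to $+\infty$, because $g'(0+)=-\infty$. So $p$ is positive. Letting $\epsilon\to0$ for general $z$,
$$U(z)-U(z^k)\ge\sum_aD_g(q_a,p_a). \tag{15}$$
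Since $y$ is arbitrary and $g$ is strictly convex, the minimizer is unique. It therefore depends continuously on the energies.

Let $F(E):=\min_z\{\sum_a\langle E_a,z_a\rangle+\Psi(z)/\beta\}$ and $E^+_a(k):=E_a(k)+G_k(a)y_k$. By (15) with $y=y_k$,
$$F(E^+(k))\ge F(E(k))+\sum_a\Lambda\big(p_k(a),G_k(a)\big).$$
Because $\Psi\ge0$, we have $F(0)\ge0$ and $F(wE)\ge wF(E)$ for $w\in[0,1]$. Also $E(k+1)=w_{k+1,k}E^+(k)$. By induction, $F(E^+(k))$ is at least the left side of (14). Evaluating the minimand at $z$ shows that it is at most the right side. ∎

**Proof of Theorem 1.** By Lemma 2, Lemma 3 applies with $g(r)=r\log r$, $\Psi(z)=\sum_ah(z_a)-Nh(u/N)$, $R=d\log(4N)$ and $G_\ell=J_\ell$. The minimum defining $\Lambda$ is attained at $q=pe^{-\beta G}$. For $G\in[0,1]$, concavity gives
$$\Lambda(p,G)=p\,\frac{1-e^{-\beta G}}\beta\ge\delta pG.$$
So (14) yields $\delta L_k\le L_k(z)+R/\beta$, which is (2). ∎

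**Proof of Corollary 1.** Since $1-\delta\le\beta/2$ and $L_k\le W_k$, Theorem 1 gives $(L_k-L_k(z))/W_k\le\beta/2+R/(\beta W)$. Substituting $\beta$ finishes the proof. ∎

**Proof of Theorem 2.** Apply Lemma 3 with $g(r)=-2\sqrt r$, $\Psi(z)=\sum_a\hat h(z_a)-N\hat h(u/N)$, $R=2d\sqrt N$ and $G_\ell=\hat J_\ell$. The estimates are well defined because each $p_\ell$ is positive. Here $D_g(q,p)=(\sqrt q-\sqrt p)^2/\sqrt p$. Minimizing a quadratic in $\sqrt q$,
$$\Lambda(p,G)=\frac{pG}{1+\beta\sqrt p\,G}\ge pG-\beta p^{3/2}G^2 .$$
We have $\langle p_\ell,\hat J_\ell\rangle=J_\ell(a_\ell)$. Conditionally on the past and on $(y_\ell,J_\ell)$, the vector $\hat J_\ell$ has mean $J_\ell$. Under the same conditioning, $\sum_ap_\ell(a)^{3/2}\hat J_\ell(a)^2$ has mean at most $\sum_a\sqrt{p_\ell(a)}\le\sqrt N$. Taking expectations in (14), the expected discounted regret is at most $\sqrt N(\beta W_k+2d/\beta)$. Divide by $W_k\ge W$ and substitute $\beta$. ∎

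## Appendix B. Proof of Theorem 3

We first show that (2) holds at time $k$ with $R=\beta(H_N-1)\sum_c\theta_{k,c}$, provided that in every round
$$\theta_{\ell+1,c}\ge w_{\ell+1,\ell}\,\theta_{\ell,c}\quad\forall c,\qquad\qquad\sum_cf(y_{\ell,c},\theta_{\ell,c})\ge\delta. \tag{16}$$

For $x\in\mathbb R^{\mathcal A}$ and $\theta\ge0$, let
$$V(x,\theta):=\mathrm E\min_a(x_a-\theta Z_a)+\theta H_N.$$
This function is positively homogeneous and superadditive in $(x,\theta)$. Since $\mathrm E\max_aZ_a=H_N$, we have $V(0,\theta)=0$, so $V$ is nondecreasing in $\theta$. Since $\mathrm EZ_a=1$,
$$V(x,\theta)\le\min_ax_a+\theta(H_N-1). \tag{17}$$

For $\theta>0$, let $q_a(x)$ be the probability that $a$ attains the minimum. Ties have probability zero, so $\nabla_xV=q(x)$. Action $a$ is the unique minimizer when
$$\theta Z_a>x_a-\min_{a'\ne a}(x_{a'}-\theta Z_{a'}).$$
Replacing $x$ by $x+tJ$, with $J\in[0,1]^{\mathcal A}$ and $t\ge0$, raises this threshold by at most $t$. The exponential tail of $Z_a$ gives $q_a(x+tJ)\ge e^{-t/\theta}q_a(x)$. Integrating over $t\in[0,r]$,
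$$V(x+rJ,\theta)-V(x,\theta)\ge f(r,\theta)\langle q(x),J\rangle. \tag{18}$$
For $\theta=0$ the left side is nonnegative, so (18) holds with right side zero.

Let $x^c:=(E_{a,c}(k))_a$ and $\Phi_k:=\sum_cV(x^c+y_{k,c}J_k,\theta_{k,c})$. The distribution $p_k$ is the mixture of the distributions $q(x^c)$, each at its own temperature, with weights proportional to $f(y_{k,c},\theta_{k,c})$. Hence (18) and the second condition in (16) give
$$\Phi_k\ge\sum_cV(x^c,\theta_{k,c})+\delta\langle p_k,J_k\rangle.$$
The sum on the right is zero for $k=1$. For $k>1$ it is at least $w_{k,k-1}\Phi_{k-1}$, by homogeneity, monotonicity in $\theta$, and the first condition in (16). Therefore $\Phi_k\ge\delta L_k$.

A policy in $P_{\rm cl}$ assigns a distribution over actions to each class. Its cost $L_k(z)$ is thus at least $\sum_c\min_a(x^c_a+y_{k,c}J_k(a))$. By (17),
$$\Phi_k\le L_k(z)+(H_N-1)\sum_c\theta_{k,c},$$
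which proves the claim.

A fixed minimizer of (9) satisfies (16). Concavity gives $f(r,\theta)\ge\delta r$ whenever $0\le r\le\beta\theta$. So the temperatures in (b) also satisfy (16), and $\theta_c=\beta^{-1}\max_{y\in\mathcal Y}y_c$ is feasible in (9). The feasible set is closed, so the minimum is attained.

It remains to prove the rank bounds. Choose $y^1,\dots,y^d\in\mathcal Y$ that span a parallelepiped of maximal volume. By Cramer's rule, each $y\in\mathcal Y$ is a combination of these vectors with coefficients in $[-1,1]$. Hence $y_c\le\sum_iy^i_c$, and summing over $c$ gives $\sum_c\max_yy_c\le d$. Applying this to $\{y_1,\dots,y_k\}$ and using $w_{k\ell}\le1$ completes (b). ∎

## Appendix C. Proofs of Theorem 4 and Corollary 2

Let $I(x):=x\log x-x+1$. Direct minimization shows that, for $r,\theta\ge0$,
$$f(r,\theta)=\min_{x\in[0,1]}\{rx+\theta I(x)\}. \tag{19}$$
In particular, $f$ is continuous and concave.

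**Proof of Theorem 4.** *Step 1: duality.* Let $\Theta:=(1-\epsilon/2)M_\beta(\mathcal Y)/\beta$, which is positive because $\theta=0$ is infeasible. Every $\theta$ in $\Delta:=\{\theta\ge0:\sum_c\theta_c=\Theta\}$ violates a constraint in (9). By compactness, finitely many measurements $y^i$ suffice to witness these violations. The minimax theorem then gives a distribution $\xi$ on them such that
$$\max_{\theta\in\Delta}\sum_{i,c}\xi_if(y^i_c,\theta_c)<\delta.$$
Discard the indices with $\xi_i=0$. Substitute (19) and apply the minimax theorem again, now to a function that is linear in $\theta$ and convex in $(x_{ic})$. We obtain numbers $x_{ic}\in[0,1]$ with
$$\sigma+\Theta\max_c\sum_i\xi_iI(x_{ic})<\delta,\qquad \sigma:=\sum_{i,c}\xi_iy^i_cx_{ic}.$$
Put $\eta:=(\delta-\sigma)/\Theta>0$. Let $\mathrm{kl}$ denote relative entropy between Bernoulli distributions. Since $\mathrm{kl}(\rho x\|\rho)/\rho\to I(x)$ as $\rho\to0$, we can fix $\rho,\zeta\in(0,1)$ such that
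$$\sum_i\xi_i\,\mathrm{kl}(\rho x_{ic}\|\rho)\le\zeta\rho\eta,\qquad\forall c. \tag{20}$$
None of these quantities depends on $N$ or $\lambda$.

*Step 2: the environment.* Present $y^i$ for $n_i:=\lceil\xi_i\log N/(\rho\eta)\rceil$ rounds, for a total of $n=\sum_in_i=O(\log N)$ rounds. Let all costs be independent Bernoulli variables with mean $\rho$. Every rule has expected undiscounted cost $n\rho\ge(\log N)/\eta$.

Call an action *good for $c$* if, for every $i$, its total cost in the rounds with measurement $y^i$ equals $\lfloor n_i\rho x_{ic}\rfloor$. The standard estimate
$$\mathrm P\big(\mathrm{Bin}(n_i,\rho)=j\big)\ge\frac{e^{-n_i\mathrm{kl}(j/n_i\|\rho)}}{n_i+1}$$
and (20) show that a given action is good for $c$ with probability at least $N^{-\zeta-o(1)}$. Costs are independent across the $N$ actions and $\zeta<1$. So with probability $1-o(1)$, every class has a good action.

On this event, assign a good action to each class. The resulting policy in $P_{\rm cl}$ has undiscounted cost at most
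$$\sum_{i,c}y^i_c\,n_i\rho x_{ic}=(\sigma/\eta+o(1))\log N.$$
The complementary event adds only $o(n)=o(\log N)$ to the expected cost of the best policy.

*Step 3: discounting.* Discounting cannot increase a policy's cost, and it lowers the rule's cost by at most $\lambda n^2$. Taking expectations in (2),
$$\frac R\beta\ge\mathrm E\Big[\delta L_n-\min_{z\in P_{\rm cl}}L_n(z)\Big]\ge\big(\Theta-o(1)\big)\log N-\lambda n^2 .$$
Finally, $\lambda n^2=O(\kappa\log N)$. Choosing $\kappa$ small and $N_0$ large proves the theorem. ∎

**Proof of Corollary 2.** The feasible set in (9) is convex and invariant under flipping bits of $c\in\{0,1\}^m$. Averaging over these flips, we may take all $\theta_c$ equal to one number $\theta>0$. The constraint for $y$ becomes
$$\mathrm E_{c\sim y}\Big[\frac{1-e^{-y_c/\theta}}{y_c/\theta}\Big]\ge\delta. \tag{21}$$
For $c\sim y$, the variable $-\log_2y_c$ is a sum of $m$ independent, uniformly bounded terms. Each has mean at least $1-\chi$, with equality when the score is $\gamma$.

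Fix $\epsilon>0$. By Chebyshev's inequality, $y_c\le2^{-m(1-\chi-\epsilon)}$ with probability $1-o(1)$, uniformly over $y\in\mathcal Y_m$. For $\theta=2^{-m(1-\chi-2\epsilon)}$, the left side of (21) therefore tends to $1>\delta$ uniformly. This $\theta$ is feasible for large $m$.

Conversely, let all scores equal $\gamma$. Then $y_c\ge2^{-m(1-\chi+\epsilon)}$ with probability $1-o(1)$. The integrand in (21) is at most $\min\{1,\theta/y_c\}$, so every $\theta\le2^{-m(1-\chi+2\epsilon)}$ is infeasible for large $m$. The objective is $\beta2^m\theta$ and $\epsilon$ is arbitrary, which proves the claim. ∎

## References

J. Abernethy, E. Hazan, and A. Rakhlin. Competing in the dark: An efficient algorithm for bandit linear optimization. In *COLT*, 2008.

J. Abernethy, Y. H. Jung, C. Lee, A. McMillan, and A. Tewari. Online learning via the differential privacy lens. In *NeurIPS*, 2019.

S. Anderson and J. P. Hespanha. Learning with contextual information in non-stationary environments. In *Learning for Dynamics and Control*, 2025.

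J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. In *COLT*, 2009.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1), 2002.

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74(1), 2008.

A. Bansal, I. George, S. Ghosh, J. Sikora, and A. Zheng. Online learning of a panoply of quantum objects. arXiv:2406.04245, 2024.

F. Barthe. On a reverse form of the Brascamp–Lieb inequality. *Inventiones Mathematicae*, 134, 1998.

I. Canyakmaz, W. Lin, G. Piliouras, and A. Varvitsiotis. Multiplicative updates for online convex optimization over symmetric cones. arXiv:2307.03136, 2023.

A. Chernov and F. Zhdanov. Prediction with expert advice under discounted loss. In *ALT*, 2010.

L. Fejér. Über Interpolation. *Göttinger Nachrichten*, 1916.

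Y. Freund and D. Hsu. A new Hedging algorithm and its application to inferring latent random variables. arXiv preprint, 2008.

Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55(1), 1997.

T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Transactions on Information Theory*, 39(3), 1993.

M. Hutter and J. Poland. Adaptive online prediction by following the perturbed leader. *Journal of Machine Learning Research*, 6, 2005.

A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71(3), 2005.

A. R. Karlin and Y. Peres. *Game Theory, Alive*. American Mathematical Society, 2017.

J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12, 1960.

Y. T. Lee and A. Sidford. Solving linear programs with Sqrt(rank) linear system solves. arXiv:1910.08033, 2019.

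J. J. Mayo. Minimax-optimal small-loss bounds for online linear optimisation on $\ell_p$ balls. arXiv:2610.36097, 2026.

G. Neu and J. Olkhovskaya. Efficient and robust algorithms for adversarial linear contextual bandits. In *COLT*, 2020.

Y. M. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 23(3), 1987.

P. M. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Mathematical Programming*, 73, 1996.

V. Vovk. A game of prediction with expert advice. *Journal of Computer and System Sciences*, 56(2), 1998.

W. Yang, S. Yang, and L. Zhang. Discounted online convex optimization: Uniform regret across a continuous interval. arXiv:2505.19491, 2025.

S. Yang, W. Yang, and L. Zhang. Strongly adaptive online learning achieves uniform discounted regret. arXiv:2610.39292, 2026.

J. Zimmert and Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *Journal of Machine Learning Research*, 22, 2021.

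M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.
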